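# Sharp Limits for Uniform Approximation with Random Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rahimi and Recht showed that K random bounded Lipschitz ridge functions, with weights of finite second moment, approximate a dense subclass of the associated Reproducing Kernel Hilbert Space uniformly at the dimension-free rate $K^{-1/2}$. We determine what happens on the whole space. The worst-case dimension-free rate is exactly $K^{-1/4}$, even when the target is fixed before sampling and the output weights are unrestricted. We find the worst-case error in every dimension up to absolute constants, and show that a target-independent change of the sampling distribution restores the rate $K^{-1/2}$. Standard kernels are also affected. For random Fourier bases of the Matérn kernel of smoothness ν, on a ball of fixed dimension d, the exact order is $\sqrt{\log K/K}$ if $2\nu<d$ and $K^{-\nu/d}$ if $2\nu\ge d$.**

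## I. Introduction

Random features entered machine learning as an inexpensive substitute for kernel machines [2]. The substitution is justified to the extent that the span of a few random bases comes close to the functions in the kernel's Reproducing Kernel Hilbert Space (RKHS). In $L_2$, a variance computation gives every function in the RKHS an error $O(1/\sqrt K)$ with $K$ bases. In $L_\infty$, Rahimi and Recht [1] proved the same dimension-free rate for bounded Lipschitz ridge functions whose weights have a finite second moment. Their theorem covers the mixtures with bounded density, which they show to be dense in the RKHS. Density does not transfer a rate, however, so the uniform error for a general function in the RKHS was left undetermined.

In this paper we determine it. Under the same hypotheses on the bases, uniform accuracy $\varepsilon$ for a target of unit RKHS norm takes order $\varepsilon^{-4}$ random bases in the worst case over dimensions, whereas $O(\varepsilon^{-2})$ well-chosen bases suffice. The theorem of [1] is thus an endpoint. Its rate is sharp, and the rate is lost if the bound on the density is relaxed to any finite moment.

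The obstruction is a set of rarely sampled high frequencies. These carry little of any bounded-density mixture, but they can carry a substantial part of a function in the RKHS. We show that this obstruction occurs for Matérn kernels too. The difficulty there is that the many low frequencies, combined with enormous weights, can imitate high ones. Measuring how far they can do so reveals a transition at $2\nu=d$.

## II. Related Work

Bach [3] gave upper and lower $L_2$ bounds for random features on an RKHS and showed the value of changing the sampling distribution. The uniform bounds of [4], [5] concern the kernel itself, whose sections are bounded-density mixtures. Chen, Long and Wu [6] treat mixtures with densities in $L_r$, $r>1$, and obtain dimension-free bounds under complexity assumptions on the features. Here the weights satisfy only a moment condition, and their tail enters the exponent.

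Our general upper bounds combine the Rademacher argument of [1] with truncation. Daniely [7, §7.5] also uses truncation to pass from $L_2$ to $\ell_\infty$ guarantees, at a quadratic cost in the number of features. If the bases are instead sample paths of a bounded Gaussian process, the uniform rate $K^{-1/2}$ holds on the whole RKHS, by the method of Mathé [8] and Kunsch [9].

Our main contribution is the lower bounds. The familiar lower bounds for fixed or random bases [3], [10], [11] count dimensions in $L_2$. On the unit ball of the RKHS such bounds cannot exceed $K^{-1/2}$. We use instead the classical volume argument showing that a perturbed identity matrix has high rank (see [12]). For Matérn kernels we combine it with an a priori bound on the output weights and a variant of Herrmann's maximally flat filter [13].

That low frequencies with large weights reproduce polynomials is known from the flat limit of radial basis functions [14]. Ming and Yu [15], [16] prove fast convergence of random Fourier features for smooth targets. We know of no earlier lower bound above $K^{-1/2}$ for a fixed target of unit RKHS norm under the hypotheses of [1], nor of a determination of the uniform rate for Matérn features with unrestricted weights.

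## III. Approximation with Unbounded Densities

A *model* consists of a compact set $X\subset\mathbb R^d$ with $B=\sup_{x\in X}|x|$, an $L$-Lipschitz function $\phi:\mathbb R\to[-1,1]$, and a distribution $p$ of parameters $\theta=(\omega,b)\in\mathbb R^d\times\mathbb R$. Here $|\cdot|$ is the Euclidean norm. The bases are $\phi(x;\theta)=\phi(\omega'x+b)$. For $1<r\le\infty$, define

$$\|f\|_{(r)}=\inf\Big\{\|a\|_{L_r(p)}\ :\ f(x)=\mathbb E\,a(\theta)\phi(x;\theta)\text{ on }X\Big\}.$$

The class $\mathscr F$ of [1] is the case $r=\infty$.

Draw $\theta_1,\dots,\theta_K$ iid from $p$, let $V_K$ be the span of the corresponding bases, and put

$$e_K(f)=\inf_{g\in V_K}\|f-g\|_\infty,\qquad \mathcal E_K^{(r)}=\sup_{\|f\|_{(r)}\le1}\mathbb E\,e_K(f).$$

The target is chosen before the sample, and the output weights are unrestricted. For $q>0$ and $\Lambda\ge1$, we consider models satisfying

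$$LB\,(\mathbb E|\omega|^q)^{1/q}\le\Lambda. \tag{1}$$

In expectation, Theorem 3.2 of [1] states that (1) with $q=2$ implies $\mathcal E_K^{(\infty)}\lesssim\Lambda/\sqrt K$. The symbols $\lesssim$ and $\asymp$ hide constant factors.

**Theorem 3.1:** Let $1<r\le\infty$ and $0<q<\infty$ satisfy $1/r+1/q\ge1/2$, and let $1\le\Lambda^2\le K$. Then

$$\sup\ \mathcal E_K^{(r)}\ \asymp\ \left(\frac{\Lambda^2}{K}\right)^{\left(1-\frac1r\right)\frac{q}{q+2}}, \tag{2}$$

where the supremum is over all dimensions and all models satisfying (1). The constants depend only on $q$.

The exponent equals $1/2$ when $1/r+1/q=1/2$ and is smaller when $1/r+1/q>1/2$. By monotonicity of moments, a dimension-free $O(K^{-1/2})$ bound therefore holds if and only if $1/r+1/q\le1/2$. With only a second moment, this forces $r=\infty$. At that endpoint, (2) shows that optimizing the output weights improves the worst-case bound of [1] by at most a constant.

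All our lower bounds hold in a stronger form: some target of norm at most one has error of at least the stated order with probability at least $1/2$. They all use *Fourier bases*, by which we mean that $X$ is the unit ball, $\phi=\cos$, and $b$ is uniform on $[-\pi,\pi]$ and independent of $\omega$. To match the literal hypotheses of [1], which has no bias and requires $\phi(0)=0$ and $|\phi|<1$, append a coordinate $1$ to $x$ and use $\frac12\sin$. This adds one dimension and changes only constants. The longer proofs are in the Appendix.

## IV. Rates on the Reproducing Kernel Hilbert Space

The RKHS $\mathscr H$ of the kernel $k(x,y)=\mathbb E\,\phi(x;\theta)\phi(y;\theta)$ has norm $\|\cdot\|_{(2)}$ [1, Proposition 4.1]. Write $\mathcal E_K=\mathcal E_K^{(2)}$. On this space we can also determine the dependence on the dimension.

**Theorem 4.1:** For all $d,K\ge1$ and $\Lambda\ge1$,

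$$\sup\ \mathcal E_K\ \asymp\ \min\left\{1,\ \sqrt{\frac dK\,\log\Big(1+\frac{\Lambda\sqrt K}{d}\Big)}\right\}, \tag{3}$$

where the supremum is over the models in $\mathbb R^d$ satisfying (1) with $q=2$. The constants are absolute.

For $\Lambda^2\le K\le d^2/\Lambda^2$, the error is of order $(\Lambda^2/K)^{1/4}$. For fixed $d$ and $\Lambda$ it is eventually of order $\sqrt{\log K/K}$. So the worst-case rate is slower than $K^{-1/2}$ in every dimension.

The loss is caused by sampling from $p$, and it can be removed without knowing the target.

**Proposition 4.2:** Assume (1) with $q=2$ and $\mathbb E|\omega|^2>0$. Draw the bases from $w\,dp$ instead of $p$, where $w=\frac12(1+|\omega|^2/\mathbb E|\omega|^2)$. Then every $f$ in the original space $\mathscr H$ satisfies $\mathbb E\,e_K(f)\le6\Lambda\|f\|_{\mathscr H}/\sqrt K$.

In particular, $O(\Lambda^2/\varepsilon^2)$ optimally chosen bases achieve error $\varepsilon$ on the unit ball of $\mathscr H$. For small $\varepsilon$, bases drawn from $p$ may need order $\Lambda^2/\varepsilon^4$.

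## V. Examples

The first example proves the lower bounds in (2) and (3). The others concern Matérn kernels and are summarized in Table I.

*a) A Rare Gaussian Component:* Fix $1\le D\le d$. Let $\omega=0$ with probability $1-m$. Otherwise let $\omega\sim\mathcal N(0,s^2I_D)$, padded with zeros. The kernel is a constant plus a multiple of a Gaussian kernel in $D$ coordinates.

**Proposition 5.1:** Let $s\ge s_0:=3600$ and $0<m\le\min\{1,D\log s/(20K)\}$. For these Fourier bases and any $1<r\le\infty$, some $f$ with $\|f\|_{(r)}\le1$ satisfies $e_K(f)\ge m^{1-1/r}/20$ with probability at least $1/2$.

The target is a single Gaussian bump. Its height can be of order $\sqrt m$ in the unit ball of $\mathscr H$, compared with $m$ in the construction for $\mathscr F$.

*b) Matérn Kernels in Fixed Dimension:* The Matérn kernel with smoothness $\nu>0$ and length scale $\ell>0$ has spectral density proportional to $(1+\ell^2|\omega|^2)^{-\nu-d/2}$. Equivalently,

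$$\omega=SG/\ell,\qquad G\sim\mathcal N(0,I_d),\qquad S^{-2}\sim\chi^2_{2\nu}, \tag{4}$$

with $S$ and $G$ independent. The second moment is finite when $\nu>1$.

**Theorem 5.2:** For the Fourier bases (4) and $K\ge2$,

$$\mathcal E_K\asymp\begin{cases}\sqrt{\log K/K},&2\nu<d,\\[2pt] K^{-\nu/d},&2\nu\ge d,\end{cases}$$

with constants depending only on $d,\nu,\ell$.

Thus an $O(K^{-1/2})$ bound holds on the Matérn RKHS if and only if $2\nu\ge d$. In that case our proof gives no useful bound on the size of the output weights. For comparison, this RKHS is the Sobolev space of order $\nu+d/2$, on which $K$ optimally chosen frequencies achieve uniform error $O(K^{-1/2-\nu/d})$ [17]. Random frequencies are therefore polynomially worse than optimal ones for every $\nu$ and $d$.

The hard target need not change with $K$.

**Corollary 5.3:** In Theorem 5.2, let $2\nu<d$ and $0<\rho_K=o(\sqrt{\log K/K})$. For all $f$ outside a meager subset of $\mathscr H$, we have $\Pr[e_K(f)>\rho_K]>1/5$ for infinitely many $K$.

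To prove this, let $\mathcal C_n$ be the set of $f$ with $\Pr[e_K(f)>\rho_K]\le1/5$ for all $K\ge n$. Each $e_K$ is a continuous seminorm on $\mathscr H$, so $\mathcal C_n$ is closed by Fatou's lemma. If it contained a closed ball of radius $\varepsilon$, every $f$ in the unit ball would satisfy $e_K(f)\le2\rho_K/\varepsilon$ with probability at least $3/5$. For large $K$ this contradicts the lower bound of Theorem 5.2, which holds with probability $1/2$. Hence $\bigcup_n\mathcal C_n$ is meager.

For instance, the Matérn-$3/2$ bases in $\mathbb R^4$ satisfy the hypotheses of [1]. Yet a generic function in their RKHS obeys no bound $C_f/\sqrt K$ with confidence $4/5$.

*c) Matérn Kernels in High Dimension:* Take $\ell=\sqrt d$. For $\nu>1$ this gives $\mathbb E|\omega|^2=1/(2\nu-2)$, so the rate on $\mathscr F$ is $O(K^{-1/2})$ uniformly in $d$. On $\mathscr H$ the exponent is smaller.

**Theorem 5.4:** Consider the Fourier bases (4) with $\ell=\sqrt d$. For every $\nu,\varepsilon>0$ and $K\ge1$,

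$$c_{\nu,\varepsilon}\,K^{-\frac{\nu}{2\nu+2}-\varepsilon}\ \le\ \sup_d\ \mathcal E_K\ \le\ C_\nu\,K^{-\frac{\nu}{2\nu+2}}.$$

The exponent is $3/10$ for $\nu=3/2$ and $5/14$ for $\nu=5/2$. It tends to the worst-case value $1/4$ as $\nu\downarrow1$. This theorem determines the exponent only, and leaves a factor $K^{o(1)}$ open.

| Matérn bases | Uniform error on $\mathscr H$ |
|---|---|
| fixed $d\le2\nu$ | $\Theta(K^{-\nu/d})$ |
| fixed $d>2\nu$ | $\Theta(\sqrt{\log K/K})$ |
| worst $d$, with $\ell=\sqrt d$ | $K^{-\nu/(2\nu+2)+o(1)}$ |

TABLE I. Expected error for the worst target of unit RKHS norm.

## Appendix

*a) Three Lemmas:* Put $Z=\max\{1,LB|\omega|\}$. The first lemma refines the argument of [1].

**Lemma A.1:** Let $f=\mathbb E\,a(\theta)\phi(\cdot\,;\theta)$, let $E$ be a measurable set of parameters, and let $\tilde a=a1_E$. Then

$$\mathbb E\,e_K(f)\le\mathbb E|a|1_{E^c}+6\,\|\tilde aZ\|_{L_2(p)}/\sqrt K. \tag{5}$$

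If $Z\le t$ on $E$, then also, for an absolute constant $C$,

$$\mathbb E\,e_K(f)\le\mathbb E|a|1_{E^c}+C\,\|\tilde a\|_{L_2(p)}\sqrt{\tfrac dK\log\big(2+t/\sqrt d\big)}. \tag{6}$$

*Proof:* Replacing $a$ by $\tilde a$ changes $f$ uniformly by at most the first term. Use the weights $a_k/K$, where $a_k=\tilde a(\theta_k)$. By symmetrization, the remaining expected error is at most

$$\frac2K\,\mathbb E\sup_{|x|\le B}\Big|\sum_k\epsilon_ka_k\phi(\omega_k'x+b_k)\Big|,$$

with independent random signs $\epsilon_k$. Condition on the parameters and put $\sigma^2=\sum_k a_k^2$. Let $Y_y$ be the same supremum taken over $|x-y|\le\rho B$.

The contraction theorem [18, Theorem 4.12] states that $\mathbb E\sup_u|\sum\epsilon_k\psi_k(u_k)|\le2\,\mathbb E\sup_u|\sum\epsilon_ku_k|$, where $u$ ranges over a bounded set and the $\psi_k$ are 1-Lipschitz and vanish at $0$. Subtract the value of the sum at $y$ and apply this with $u_k=La_k\omega_k'(x-y)$. We obtain

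$$\mathbb E_\epsilon Y_y\le\sigma+2\rho\Big(\sum_ka_k^2Z_k^2\Big)^{1/2}.$$

Taking $y=0$ and $\rho=1$ and applying Jensen's inequality gives (5).

For (6), cover the ball of radius $B$ by at most $(1+2/\rho)^d$ balls of radius $\rho B$. Changing $\epsilon_k$ changes $Y_y$ by at most $2|a_k|$, so $Y_y-\mathbb E_\epsilon Y_y$ is sub-Gaussian with variance proxy $\sigma^2$. Maximizing over the centers,

$$\mathbb E_\epsilon\max_yY_y\le\sigma\Big(1+2\rho t+\sqrt{2d\log(1+2/\rho)}\Big).$$

Take $\rho=\sqrt d/t$ and average over the parameters. ∎

The second lemma is the volume argument, in a form that lets us first filter out some of the bases.

**Lemma A.2:** Let $0<\eta\le1/4$, and let $T$ be a linear map of norm at most one from $C(X)$ to a normed space. Let $f_1,\dots,f_N\in C(X)$ satisfy $\|f_j\|_\infty\le1$ and $\|Tf_i-Tf_j\|\ge8\eta$ for $i\ne j$. Suppose that, with probability at least $3/4$, there is a subspace $W$ such that

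$$\eta^{-\dim W}\le N/3,\qquad \operatorname{dist}(Tg,W)\le\tfrac\eta2\|g\|_\infty\quad\text{for all }g\in V_K. \tag{7}$$

Then $\Pr[e_K(f_j)\ge\eta]\ge1/2$ for some $j$.

*Proof:* Assume (7). If $e_K(f_j)<\eta$, choose $g_j\in V_K$ with $\|f_j-g_j\|_\infty<\eta$. Since $\|g_j\|_\infty\le2$, there is $w_j\in W$ with $\|Tf_j-w_j\|<2\eta$. The balls in $W$ of radius $2\eta$ about these $w_j$ are disjoint and lie in the ball of radius $1+4\eta\le2$. Comparing volumes, there are at most $\eta^{-\dim W}\le N/3$ of them. The expected fraction of indices with $e_K(f_j)\ge\eta$ is therefore at least $\frac34\cdot\frac23=\frac12$. ∎

The third lemma is a standard sublevel estimate, which will bound the output weights.

**Lemma A.3:** Let $P$ be a polynomial in $D$ complex variables, of degree at most $M\ge1$ in each, with a coefficient of modulus $\beta>0$. Let $z_1,\dots,z_D,e^{ib}$ be independent and uniform on the unit circle. For an absolute constant $C_0$ and all $\varepsilon>0$,

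$$\Pr\big[\,|\operatorname{Re}(e^{ib}P(z))|\le\varepsilon\beta\,\big]\le C_0^{D+1}\varepsilon^{1/(2M)}.$$

*Proof:* Let $C_0=\mathbb E|\sin b|^{-1/2}\in[1,\infty)$. If $D=1$, write $P=c\prod_j(z-\zeta_j)$. Then $\beta\le|c|\prod_j(1+|\zeta_j|)$, and

$$|z-\zeta|\ge(1+|\zeta|)\,\big|\sin\tfrac12(\arg z-\arg\zeta)\big|.$$

Hölder's inequality gives $\mathbb E|P|^{-1/(2M)}\le C_0\beta^{-1/(2M)}$. For general $D$, integrate one variable at a time, each time keeping the coefficient polynomial that contains the chosen coefficient. This gives the same bound with $C_0^D$. Since $|\operatorname{Re}(e^{ib}P)|=|P|\,|\cos(b+\arg P)|$, the phase costs one more factor $C_0$. Apply Markov's inequality. ∎

*b) Proof of Proposition 5.1:* A maximal $(2/s)$-separated subset of the unit ball of $\mathbb R^D$ has $N\ge(s/2)^D$ points. For each of its points $y$, let

$$a_y(\theta)=\tfrac2m\,1\{\omega\ne0\}\cos(\omega'y+b).$$

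The corresponding mixture is $f_y(x)=\exp(-s^2|\bar x-y|^2/2)$, where $\bar x$ consists of the first $D$ coordinates of $x$. We have $\|f_y\|_{(r)}\le2m^{1/r-1}$, and distinct $f_y$ are at uniform distance at least $1-e^{-2}>0.8$.

Apply Lemma A.2 with $T$ the identity, $W=V_K$ and $\eta=1/10$. The bases with $\omega=0$ are constant, so by Markov's inequality $\dim V_K\le1+4Km$ with probability at least $3/4$. In that event,

$$10^{\dim V_K}\le10\,s^{D/2}\le(s/2)^D/3,$$

because $\sqrt s\ge60$. Rescaling the resulting $f_y$ completes the proof. ∎

*c) Proof of Theorem 3.1:* Put $u=(\Lambda^2/K)^{q/(q+2)}$ and $t=\sqrt{Ku}$. Then $u\le1$, $t\ge1$ and $ut^q=\Lambda^q$.

For the upper bound, let $\|a\|_r\le1$, with norms taken in $L_r(p)$. By (1), $\Pr[Z>t]\le u$ and $\mathbb EZ^q\le2\Lambda^q$.

If $r\ge2$, take $E=\{Z\le t\}$ and define $\kappa$ by $1/\kappa=1/2-1/r$. By hypothesis $\kappa\ge q$, so

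$$\|\tilde aZ\|_2\le\|Z1_E\|_\kappa\le t^{1-q/\kappa}(2\Lambda^q)^{1/\kappa}=t\,(2u)^{1/2-1/r}.$$

If $r<2$, take $E=\{Z\le t,\ |a|\le u^{-1/r}\}$. Then $\|\tilde aZ\|_2\le t\,u^{1/2-1/r}$.

In both cases $\Pr[E^c]\le2u$, so $\mathbb E|a|1_{E^c}\le(2u)^{1-1/r}$. Since $t/\sqrt K=\sqrt u$, (5) gives $\mathcal E_K^{(r)}\lesssim u^{1-1/r}$.

For the lower bound, use Proposition 5.1 with $s=s_0$, $d=D=\lceil Ku\rceil\le2t^2$ and $m=cu$, where $c\le1/3$. Then $\mathbb E|\omega|^q\le C_q\,c\,ut^q=C_q\,c\,\Lambda^q$, so (1) holds once $c$ is small enough in terms of $q$. The error is at least $c\,u^{1-1/r}/20$ with probability at least $1/2$. ∎

*d) Proof of Theorem 4.1:* Put $A=\Lambda\sqrt K\ge1$. We always have $\mathcal E_K\le1$. If $A\le d$, this and Theorem 3.1 give $\mathcal E_K^2\lesssim\min\{1,A/K\}$, which suffices because $A\asymp d\log(1+A/d)$. If $A>d$, apply (6) with $E=\{Z\le t\}$ and $t=A/\sqrt d\ge1$. For $\|a\|_2\le1$ the first term is at most $\Lambda/t=\sqrt{d/K}$, and the upper bound follows.

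For the lower bound, put

$$D=\min\{d,\lfloor A\rfloor\},\quad\rho=A/D\ge1,\quad s=s_0\sqrt\rho,\quad m=s_0^{-2}\min\Big\{1,\frac DK\log(1+\rho)\Big\}.$$

Since $\log s\ge\frac12\log(1+\rho)$, Proposition 5.1 applies and gives error $\sqrt m/20$. Condition (1) holds because

$$\mathbb E|\omega|^2=ms^2D\le\rho D^2\log(1+\rho)/K\le\rho^2D^2/K=\Lambda^2.$$

It remains to check that $D\log(1+\rho)\gtrsim d\log(1+A/d)$. The two sides are equal if $D=d$. Otherwise the left side is at least $(A/2)\log2$ and the right side is at most $A$. ∎

*e) Proof of Proposition 4.2:* If $a$ represents $f$ under $p$, then $a/w$ represents it under $w\,dp$. Since $Z^2\le2\Lambda^2w$,

$$\int(a/w)^2Z^2\,w\,dp\le2\Lambda^2\int a^2\,dp.$$

Inequality (5) with $E$ the whole space now gives the claim with $6\sqrt2$ in place of $6$. To obtain $6$, note that the proof of (5) bounds the conditional expectation by $\sigma+2(\sum_k a_k^2L^2B^2|\omega_k|^2)^{1/2}$, and hence the expected error by $2(\sqrt{I_0}+2\Lambda\sqrt{I_1})/\sqrt K$, where

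$$I_0=\int\frac{a^2}{w}\,dp,\qquad I_1=\int\frac{a^2}{w}\,\frac{|\omega|^2}{\mathbb E|\omega|^2}\,dp,\qquad I_0+I_1=2\int a^2\,dp.$$

The term $\sqrt{I_0}$ comes from the value of the bases at $x=0$. Bounding that part of the error directly by its standard deviation, before symmetrizing the rest, removes its factor $2$. The expected error is then at most $(\sqrt{I_0}+4\Lambda\sqrt{I_1})/\sqrt K\le\sqrt{34}\,\Lambda\|a\|_2/\sqrt K$. ∎

*f) Proof of Theorem 5.2, Upper Bounds:* Constants here and in g) depend on $d,\nu,\ell$. Since $e_K(f)$ decreases with $K$ and is at most $\|f\|_{\mathscr H}$, we may assume that $K$ is large. We have $\Pr[|\omega|>t]\le Ct^{-2\nu}$. Thus (6), with $E=\{Z\le t\}$ and $t=K^{1/(2\nu)}$, gives $\mathcal E_K\lesssim\sqrt{\log K/K}$.

For the bound $K^{-\nu/d}$ we use three classical facts. In the first two, $P$ is a polynomial on $\mathbb R^d$ of total degree at most $M$, and $\|P\|$ is its maximum modulus on the unit ball.

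1. The Remez inequality of [19] gives $\|P\|\le(8d)^M\sup_E|P|$ if $E$ is a subset of the unit ball with at least half its volume.
2. Chebyshev's growth bound, applied on lines through $0$, gives $|P(\omega)|\le(2t)^M\|P\|$ for $|\omega|\le t$ and $t\ge1$.
3. The ε-net theorem [20] concerns a class of sets of VC dimension $v$. With probability $1-\delta$, a sample of size $C\alpha^{-1}(v\log(2/\alpha)+\log(2/\delta))$ meets every set in the class of probability at least $\alpha$.

The first two extend to complex $P$ by applying them to $\operatorname{Re}(e^{ib}P)$.

Let $P\ne0$ be complex of degree less than $M$. The spectral density is bounded below on the unit ball, so by fact 1 the set

$$\big\{(\omega,b):|\omega|\le1,\ \operatorname{Re}(e^{ib}P(\omega))>\tfrac12(9d)^{-M}\|P\|\big\} \tag{8}$$

has probability at least a constant $\alpha>0$. These sets are positivity sets of functions from a real vector space of dimension at most $2M^d+1$, which bounds their VC dimension. Take $M=\lfloor cK^{1/d}\rfloor$ with $c$ small. By fact 3, with probability at least $1-e^{-c'K}$ the sample meets every set (8). Assume that it does.

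Let $\mu$ be a real measure on $X$ of total variation at most one that annihilates $V_K$. Put $\Phi(\omega)=\int e^{i\omega'x}d\mu(x)$, and let $P$ be its Taylor polynomial of degree $M-1$ at $0$. Then $|\Phi(\omega)-P(\omega)|\le|\omega|^M/M!$, and $\operatorname{Re}(e^{ib_k}\Phi(\omega_k))=0$ for all $k$. Evaluating at a sample point in (8) gives $\|P\|\le2(9d)^M/M!$. By fact 2, for $|\omega|\le t:=M/(100d)$,

$$|\Phi(\omega)|\le3(18dt)^M/M!\le3\cdot2^{-M}.$$

Also $|\Phi|\le1$ everywhere. For $\|f\|_{\mathscr H}\le1$, the Cauchy–Schwarz inequality gives

$$\Big|\int f\,d\mu\Big|^2\le\mathbb E|\Phi(\omega)|^2\le9\cdot4^{-M}+Ct^{-2\nu}\lesssim K^{-2\nu/d}.$$

By the Hahn–Banach theorem, $e_K(f)$ is the supremum of $|\int f\,d\mu|$ over such $\mu$. The exceptional event adds at most $e^{-c'K}$ to the expectation. ∎

*g) Proof of Theorem 5.2, Lower Bounds:* Now let $M=\lceil K^{1/d}\rceil$. For a large integer constant $A_0$, put

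$$R=A_0M\quad\text{if }2\nu\ge d,\qquad R=\big\lceil A_0(K/\log K)^{1/(2\nu)}\big\rceil\quad\text{if }2\nu<d.$$

We prove a lower bound of order $R^{-\nu}$. Call a basis *low* if $|\omega_k|\le R$ and *high* otherwise. Write $\langle\omega\rangle=\max\{1,|\omega|\}$.

*Step 1: Bounding the weights.* We claim that, with probability at least $7/8$, every $g=\sum_kc_k\phi(\cdot\,;\theta_k)$ satisfies

$$|c_k|\le\big(2R/\langle\omega_k\rangle\big)^R\,\|g\|_\infty\quad\text{for all low }k. \tag{9}$$

Let $\tau=1/(M\sqrt d)$. The grid $\tau\{0,\dots,M-1\}^d\subset X$ has at least $K$ points. For each $k$ it therefore carries a real measure $\mu_k$ of total variation one that annihilates the other $K-1$ bases. Choose $\mu_k$ as a measurable function of those bases, so that it is independent of $\theta_k$. Then

$$|c_k|\,|U_k(\theta_k)|\le\|g\|_\infty,\qquad\text{where }U_k(\theta)=\int\cos(\omega'x+b)\,d\mu_k(x). \tag{10}$$

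The function $U_k$ has the form in Lemma A.3, with $z$ obtained by applying $\xi\mapsto e^{i\tau\xi}$ to each coordinate of $\omega$, and with $\beta\ge M^{-d}$. The ball $|\omega|\le R$ is covered by period cells of total volume at most $CR^d$. Since $M^{d/(2M)}\le C$, the set $\{|\omega|\le R,\ |U_k|\le\varepsilon\}$ has Lebesgue measure at most $CR^d\varepsilon^{1/(2M)}$.

Consider the shell $2^{-j-1}R<\langle\omega\rangle\le2^{-j}R$, for $j\ge0$. On it the density is at most $C(2^{-j}R)^{-d-2\nu}$, and failure of (9) requires $|U_k|\le2^{-(j+1)R}$. Summing over $j$ and $k$, the probability that (9) fails is at most

$$CKR^{-2\nu}\sum_{j\ge0}2^{j(d+2\nu)}\,2^{-(j+1)R/(2M)}\le C'KR^{-2\nu}\,2^{-R/(2M)},$$

provided $R/(2M)\ge d+2\nu+1$. If $2\nu\ge d$, then $KR^{-2\nu}\le1$, and the bound is below $1/8$ for large $A_0$. If $2\nu<d$, then $R/M$ exceeds a positive power of $K$, and the bound tends to zero.

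*Step 2: A filter.* Let $Y$ be binomial with $2R$ trials and success probability $\sin^2(\xi/2)$. Define the even trigonometric polynomial

$$Q(\xi)=\mathbb E\,(Y/R-1)_+=\sum_{|l|\le2R}\beta_le^{il\xi}.$$

It vanishes to high order at the origin:

$$0\le Q(\xi)\le\Pr[Y\ge R]\le\tbinom{2R}{R}\sin^{2R}(\xi/2)\le|\xi|^{2R}. \tag{11}$$

As a function of $v=\sin^2(\xi/2)$, it is a Bernstein polynomial of $(2v-1)_+$, and so is 2-Lipschitz. Hence $|Q'(\xi)|\le1$. It follows that $|\beta_l|\le1/|l|$ for $l\neq0$. Parseval's identity and Cauchy–Schwarz give $\sum_l|\beta_l|\le1+\pi/\sqrt3<3$. Jensen's inequality gives $Q(\xi)\ge(-\cos\xi)_+$, so $\beta_0\ge1/\pi$.

Let $h=1/(4R)$, let $\mathbf e_1$ be the first coordinate vector, and define

$$(Tg)(y)=\frac13\sum_l\beta_l\,g\big((y+lh)\mathbf e_1\big),\qquad y\in[-\tfrac12,\tfrac12].$$

All evaluation points lie in $X$, and $T$ has norm at most one into $C[-\frac12,\frac12]$. By (11), $\|T\phi(\cdot\,;\theta)\|_\infty\le(|\omega|/4R)^{2R}$. Let $W$ be the span of the images of the high bases. When (9) holds, every $g\in V_K$ satisfies

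$$\operatorname{dist}(Tg,W)\le\|g\|_\infty\sum_{k\text{ low}}\Big(\frac{\langle\omega_k\rangle}{8R}\Big)^R\le K\,8^{-R}\|g\|_\infty. \tag{12}$$

Note that $K8^{-R}\to0$.

*Step 3: The targets.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $\psi(0)=1$. For integers $|j|\le R/4$, put $f_j(x)=\psi(x/h-8j\mathbf e_1)$. There are $N\ge R/4$ of these functions. Since $(Tf_j)(8j'h)=\beta_{8(j-j')}/3$, their images are separated by at least $(1/\pi-1/8)/3>8\eta$, where $\eta=1/128$.

Write $f_j(x)=\int\hat f_j(\omega)e^{i\omega'x}d\omega$, and let $p(\omega)$ be the spectral density. The function $a=2\operatorname{Re}(\hat f_j(\omega)e^{-ib})/p(\omega)$ represents $f_j$. Therefore

$$\|f_j\|_{\mathscr H}^2\lesssim\int h^{2d}|\hat\psi(h\omega)|^2(1+|\omega|^2)^{\nu+d/2}\,d\omega\lesssim R^{2\nu}.$$

*Step 4: Counting.* With probability at least $7/8$, there are at most $CKR^{-2\nu}$ high bases. If $2\nu\ge d$, this number is less than one for large $A_0$. If $2\nu<d$, it is at most $CA_0^{-2\nu}\log K$, while $N\ge K^{1/d}/4$. In either case $\eta^{-\dim W}\le N/3$ for large $A_0$ and $K$. Together with (12), this verifies (7) with probability at least $3/4$. Lemma A.2 and rescaling give a target of norm at most one whose error is at least $cR^{-\nu}$ with probability at least $1/2$. ∎

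*h) Proof of Theorem 5.4:* Constants here do not depend on $d$. We have $\Pr[S>t]\le Ct^{-2\nu}$ for $t>0$, and $\Pr[S>t]\ge ct^{-2\nu}$ for $t\ge1$. Conditioning on $G$ gives $\Pr[|\omega|>t]\le Ct^{-2\nu}$. Thus (5) with $E=\{Z\le t\}$ gives $\mathcal E_K\lesssim t^{-\nu}+t/\sqrt K$. Taking $t=K^{1/(2\nu+2)}$ proves the upper bound.

For the lower bound we may again assume that $K$ is large. Fix $0<\gamma<1/3$ and put

$$d=\big\lceil K^{1/(\nu+1-3\nu\gamma)}\big\rceil,\qquad D=\lceil\nu\rceil+2.$$

Then $K\le d^{D-1}\le\binom dD$. Call a basis *high* if $S_k>d^{1/2-\gamma}$ and *low* otherwise. The expected number of high bases is $O(d^{1-\nu\gamma})$. Hence, with probability tending to one, there are $o(d)$ of them. By a Gaussian tail bound, with probability tending to one, the first coordinate of every low frequency has modulus at most $d^{-\gamma/2}$.

*Step 1: Bounding the weights.* Choose $K$ distinct points of the form $D^{-1/2}\sum_{i\in I}\mathbf e_i$ with $|I|=D$. Construct $\mu_k$ on these points as in g), so that (10) holds. The polynomial in $U_k$ is now multilinear and homogeneous of degree $D$, with $\tau=D^{-1/2}$. Some set $I$, independent of $\theta_k$ and $S_k$, has a coefficient of modulus at least $1/K$.

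Condition on the other bases, on $S_k$, and on the coordinates of $\omega_k$ outside $I$. What remains is a multilinear polynomial in $D$ independent variables with that same top coefficient. Each variable is a wrapped Gaussian, with density at most $1+C\sqrt d/S_k$ relative to the uniform distribution on the circle. All moments of $1/S_k$ are finite, so Lemma A.3 with $M=1$ gives

$$\Pr\big[\,|U_k(\theta_k)|\le\delta/K\,\big]\le Cd^{D/2}\sqrt\delta\qquad(\delta>0).$$

Take $\delta=K^{-2}d^{-D-1}$ and sum over $k$. With probability tending to one, every $g=\sum_kc_k\phi(\cdot\,;\theta_k)$ satisfies

$$\sum_k|c_k|\le K^4d^{D+1}\|g\|_\infty\le d^{5D}\|g\|_\infty. \tag{13}$$

*Step 2: A filter.* Fix an integer $J>10D/\gamma$. For $y\perp\mathbf e_1$ with $|y|\le1/2$, define

$$(Tg)(y)=2^{-J}\sum_{l=0}^J(-1)^l\binom Jl\,g\Big(y+\frac l{2J}\mathbf e_1\Big).$$

This map has norm at most one in the uniform norms. It sends each low basis to a function of norm at most $d^{-\gamma J/2}$. Let $W$ be the span of the images of the high bases. By (13), $\operatorname{dist}(Tg,W)\le d^{5D-\gamma J/2}\|g\|_\infty$ on $V_K$, and this factor tends to zero.

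*Step 3: The targets.* Choose a constant $s\ge1$ with $\exp(-s^2/(8J^2))\le2^{-J-2}$, and put $m=\Pr[S>s\sqrt d]\gtrsim d^{-\nu}$. Let $y$ range over a maximal $\frac14$-separated subset of $\{y\perp\mathbf e_1:|y|\le\frac12\}$, which has $N\ge2^{d-1}$ points. Define

$$f_y(x)=\mathbb E\Big[e^{-S^2|x-y|^2/(2d)}\ \Big|\ S>s\sqrt d\,\Big].$$

This function is represented by the conditional expectation, given $\theta$, of $\frac2m1\{S>s\sqrt d\}\cos(\omega'y+b)$. Hence $\|f_y\|_{\mathscr H}\le2/\sqrt m$. Moreover $\|f_y\|_\infty=f_y(y)=1$, and $0\le f_y(x)\le2^{-J-2}$ whenever $|x-y|\ge1/(2J)$. For distinct centers $y$ and $\tilde y$ it follows that

$$(Tf_y)(y)-(Tf_{\tilde y})(y)\ge2^{-J-1}.$$

*Step 4: Counting.* Take $\eta=2^{-J-4}$. Since $\dim W=o(d)$ and $N\ge2^{d-1}$, condition (7) holds with probability tending to one. Lemma A.2 and rescaling give a target of norm at most one whose error is, with probability at least $1/2$, at least

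$$\eta\sqrt m/2\ \gtrsim\ K^{-\nu/(2\nu+2-6\nu\gamma)}.$$

Choosing $\gamma$ small in terms of $\nu$ and $\varepsilon$ completes the proof. ∎
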